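# A SHORT PROOF THAT INFORMATIVE THEORIES CAN BE MADE BRIEF

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pęski showed that, in a tight language, a theory permits almost perfect prediction exactly when it implies a certain finite theory with generic support. Every other theory forces an error rate bounded below by a constant of the language. This paper gives a short, self-contained proof of both claims for any finite set of outcomes. The main observation is that the key counting result, originally obtained by a long approximation argument, follows in three sentences from the Sauer-Shelah lemma. The proof also removes the term $1/t$ from the original error bound.

## 1. INTRODUCTION

A theory helps a forecaster by ruling things out. The more configurations of facts it forbids, the more the past reveals about the future. But a long list of prohibitions is hard to remember and hard to teach, so one would like to know when a finite part of its content is enough.

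The main theorem of (Pęski n.d.) answers this question for *tight* languages. In such a language, every theory is of one of two kinds:

- It implies finitely many prohibitions, all on a single *generic* set, which by themselves allow the frequency of mistakes to tend to zero.
- It leaves every forecaster with a worst-case frequency of mistakes bounded away from zero, whatever the order of observations.

The original proof depends on four appendices. The purpose of this paper is to give one that can be checked in a few minutes.

1.1. **Results.** I prove Pęski's Theorems 1 and 2 by a single argument with three steps. For the outline, suppose that outcomes are binary, and call a set *shattered* if the theory allows every assignment of outcomes on it.

1. A set $S$ is generic when every dense subset of a suitable finite set $V$ contains a copy of $S$. If the theory forbids an assignment on $S$, then no dense subset of $V$ is shattered. Hence the theory allows few assignments on $V$.
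2. If it allows few assignments on $V$, then majority vote among them predicts well on one copy of $V$ after another.
3. If the theory forbids nothing on any generic set, then tightness gives exponentially many allowed assignments on every finite set. No rule predicts that many sequences well.

The first step replaces the construction of approximating predictors in Pęski's Appendix E (Lemmas 14–24). In the second, blocks of observations are chosen to have the least entropy under a size cap. This makes his comparison of entropies on nested sets, proved by submodularity, unnecessary. In the third, one generating-function inequality replaces the recursions and Stirling estimates of his Appendix C.

The argument uses three elementary lemmas. Each has a short proof in an appendix, and no outside result is assumed.

1.2. **Related literature.** The framework and the theorems are from (Pęski n.d.), which contains the only other proof of them that I know. I keep three of its ideas: voting within blocks, coding outcomes by bits, and using tightness to find a large shattered set.

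Lemma 3 is the lemma of (Sauer 1972), (Shelah 1972) and (Vapnik and Chervonenkis 1971), with the usual binomial estimate absorbed into the usual induction. Pęski presents his counting result as a generalization of a weak form of that lemma. The point here is that it is also a quick consequence of the lemma. The closest precedent is Proposition 3.9 of (Chernikov, Palacín, and Takeuchi 2019), where the same reasoning bounds families that shatter no large box in a Cartesian product. That proposition does not concern general group actions or prediction.

The voting rule is the halving algorithm (see (Littlestone 1988)). Combining it with the Sauer-Shelah lemma is standard when a finite list of instances is known in advance (see (Kakade and Kalai 2005) and (Hanneke, Moran, and Shafer 2023)). Lemma 2 is an exponential-moment bound of a familiar kind. The principle behind it, that few sequences can be predicted well, is developed in (Kalnishkan, Vovk, and Vyugin 2005). Lemma 1 is an easy case of the separation lemma of (Neumann 1976), and the averaging identity in its proof also underlies Pęski's Lemma 8.

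## 2. LANGUAGE

2.1. **Patterns and theories.** Fix an infinite set $X$ of *instances* and a finite set $Y$ of at least two *outcomes*. Logarithms are to base 2. A *language* is a group $G$ of permutations of $X$. The sets $gA$, $g\in G$, are the *copies* of $A\subseteq X$.

A *pattern* $(S,\tau)$ consists of a finite *support* $S\subseteq X$ and an assignment $\tau:S\to Y$. A *model* $\theta:X\to Y$ *omits* the pattern if $(\theta\circ g)|_S\ne\tau$ for all $g\in G$. A *theory* $T$ is a set of patterns, and $\mathcal M(T)$ is the set of models that omit all of them. As in the source, theories are assumed consistent: $\mathcal M(T)\neq\varnothing$. A theory $T$ *implies* a pattern if every model in $\mathcal M(T)$ omits it. It implies another theory if it implies each pattern of that theory.

For finite $A\subseteq X$, write
$$\mathcal M(A;T)=\{\theta|_A:\theta\in\mathcal M(T)\}.$$
The set $\mathcal M(T)$ is invariant under the maps $\theta\mapsto\theta\circ g$. Consequently, $|\mathcal M(gA;T)|=|\mathcal M(A;T)|$, and
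$$T\text{ implies }(S,\tau)\iff\tau\notin\mathcal M(S;T).\tag{2.1}$$

2.2. **Group properties.** A nonempty finite set $W\subseteq X$ is *local* if, whenever some element of $G$ carries one tuple of points of $W$ to another, some $g\in G$ with $gW=W$ does so as well. The language is *locally generated* if there are local sets $X_1\subseteq X_2\subseteq\cdots$ such that every finite set has a copy inside some $X_n$. It is *transitive* if $G$ has a single orbit on $X$. Both properties are part of Pęski's definition of tightness, and both are assumed from now on.

**Lemma 1.** *For any finite $A,B\subseteq X$, some copy of $A$ is disjoint from $B$.*

A random copy inside a large local set works with positive probability; see Appendix A.

## 3. LEARNING

3.1. **Model.** An *instance process* is a sequence $\bar x=(x_1,x_2,\dots)$ of distinct instances. A *learning rule* $l$ maps each history of instances and outcomes, together with the current instance, to a probability distribution on $Y$. Its average payoff over $t$ periods is
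$$U_t(l,\bar x,\theta)=\frac1t\sum_{s=1}^t l\big((x_u,\theta(x_u))_{u<s},x_s\big)\big(\theta(x_s)\big).$$
Given $T$, $l$ and $\bar x$, the worst-case error rate is
$$r_t=1-\inf_{\theta\in\mathcal M(T)}U_t(l,\bar x,\theta).$$

**Definition 1.** *$T$ is* sufficient for deduction *if $r_t\to0$ for some instance process and some learning rule.*

3.2. **Entropy and mistakes.** The *entropy* of $T$ on a nonempty finite set $A$ is
$$\mathcal E(A;T)=\frac{\log|\mathcal M(A;T)|}{|A|}.$$
The next two results say that high entropy forces mistakes and that low entropy allows one to avoid them.

**Lemma 2.** *For any $T$, $l$, $\bar x$, $t$ and any $z\in(0,1]$,*
$$z^{\,t r_t}\,\big|\mathcal M(\{x_1,\dots,x_t\};T)\big|\le\big(1+(|Y|-1)z\big)^t.$$

The proof, in Appendix B, sums $z^{\text{expected mistakes}}$ over all sequences of outcomes.

**Proposition 1.** *If $\inf_A\mathcal E(A;T)=0$, then $T$ is sufficient for deduction, and the learning rule can be taken deterministic.*

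*Proof.* For each $j\ge1$, choose $B_j$ of least entropy among nonempty sets with at most $\sqrt j$ elements. The minimum $e_j$ exists because only finitely many values occur, and $e_j\downarrow0$ by hypothesis. Copies have equal entropy, so by Lemma 1 we may take each $B_j$ disjoint from its predecessors. Let the instance process list $B_1$, then $B_2$, and so on.

During block $j$, call a member of $\mathcal M(B_j;T)$ a *candidate* if it agrees with the outcomes seen so far in that block. Predict an outcome supported by the largest number of candidates. (On histories off the process, predict arbitrarily.) Each mistake removes at least half of the candidates, and the true restriction is never removed. So block $j$ produces at most $\log|\mathcal M(B_j;T)|=e_j|B_j|$ mistakes.

The block containing period $t$ has index at most $t$, and hence size at most $\sqrt t$. Fix $k$, and count separately the first $k$ blocks, the later completed blocks, and the current block:
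$$t\,r_t\le\sum_{j\le k}|B_j|+e_k\,t+\sqrt t.$$
Thus $\limsup_t r_t\le e_k$ for every $k$, and $r_t\to0$. □

## 4. MAIN RESULTS

4.1. **Generic sets.**

**Definition 2.** *A local set $V$ is an* $\varepsilon$-witness *for a finite set $S$ if every $D\subseteq V$ with $|D|\ge\varepsilon|V|$ contains a copy of $S$. The set $S$ is* generic *if it has an $\varepsilon$-witness for every $\varepsilon>0$.*

**Definition 3.** *The* tightness *$\kappa$ of the language is the largest number in $[0,1]$ such that every finite $A\subseteq X$ has a generic subset with at least $\kappa|A|$ elements. The language is* tight *if $\kappa>0$.*

(Pęski writes $t(G)$ for $\kappa$.) For a family $\mathcal F$ of binary functions, let $\mathcal F_D$ be the set of their restrictions to $D$. The family *shatters* $D$ if $\mathcal F_D=\{0,1\}^D$.

**Lemma 3** (Sauer-Shelah). *Let $A$ be finite, let $d$ be real, and suppose that every set shattered by $\mathcal F\subseteq\{0,1\}^A$ has at most $d$ elements. Then, for any $z\in(0,1]$,*
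$$z^d\,|\mathcal F|\le(1+z)^{|A|}.$$

The induction is in Appendix C. The lemma yields the key counting result, Pęski's Proposition 4, at once. Put
$$\varphi(\varepsilon)=\varepsilon\log\frac1\varepsilon+\log(1+\varepsilon),$$
and note that $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$.

**Proposition 2.** *Let $0<\varepsilon<1$ and let $V$ be an $\varepsilon$-witness for $S$. If $\mathcal F\subseteq\{0,1\}^X$ shatters no copy of $S$, then $\log|\mathcal F_V|\le\varphi(\varepsilon)|V|$.*

*Proof.* Subsets of shattered sets are shattered, so a shattered subset of $V$ contains no copy of $S$. It therefore has fewer than $\varepsilon|V|$ elements. Apply Lemma 3 to $\mathcal F_V$ with $d=\varepsilon|V|$ and $z=\varepsilon$. □

4.2. **Case $Y=\{0,1\}$.** For $c\ge1$ and $\kappa\in(0,1]$, let $h_c(\kappa)$ be the solution $h\in(0,1)$ of
$$\kappa=h\Big(c+2+\log\frac1h\Big).\tag{4.1}$$
There is exactly one, since the right side increases continuously from $0$ to $c+2$ on this interval.

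**Theorem 1.** *Let $Y=\{0,1\}$ and let the language have tightness $\kappa>0$. The theories sufficient for deduction are exactly those that imply a pattern with generic support. For every other theory $T$, and all $l$, $\bar x$ and $t$,*
$$\inf_{\theta\in\mathcal M(T)}U_t(l,\bar x,\theta)\le1-h_1(\kappa).$$

This is the special case $L=1$, $v=\mathrm{id}$ of the next theorem, in which $T(S,\hat\tau)$ consists of the single pattern $(S,\hat\tau)$.

4.3. **Case $Y$ finite.** Put $L=\lceil\log|Y|\rceil$ and fix any injection $v=(v_1,\dots,v_L):Y\to\{0,1\}^L$. For finite $S$ and $\hat\tau=(\hat\tau_1,\dots,\hat\tau_L):S\to\{0,1\}^L$, define the finite theory
$$T(S,\hat\tau)=\{(S,\tau): v_i\circ\tau=\hat\tau_i\text{ for at least one }i\}.$$

**Theorem 2.** *Let the language have tightness $\kappa>0$. The theories sufficient for deduction are exactly those that imply $T(S,\hat\tau)$ for some generic $S$ and some $\hat\tau:S\to\{0,1\}^L$. For every other theory $T$, and all $l$, $\bar x$ and $t$,*
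$$\inf_{\theta\in\mathcal M(T)}U_t(l,\bar x,\theta)\le1-h_L(\kappa).$$

*Proof.* Fix a theory $T$, and let $\mathcal F^i=\{v_i\circ\theta:\theta\in\mathcal M(T)\}$. By (2.1), $T$ implies $T(S,\hat\tau)$ if and only if $\hat\tau_i\notin\mathcal F^i_S$ for every $i$. The coordinates $\hat\tau_i$ can be chosen separately, so the condition in the theorem says that
$$\text{some generic set is shattered by none of }\mathcal F^1,\dots,\mathcal F^L.\tag{4.2}$$

Suppose that (4.2) holds with the set $S$. By invariance, no $\mathcal F^i$ shatters a copy of $S$. Let $V$ be an $\varepsilon$-witness for $S$. Since $v$ is injective, Proposition 2 gives
$$\mathcal E(V;T)\le\frac1{|V|}\sum_{i=1}^L\log|\mathcal F^i_V|\le L\varphi(\varepsilon).\tag{4.3}$$
As $\varepsilon$ is arbitrarily small, $T$ is sufficient for deduction by Proposition 1.

Suppose that (4.2) fails, and fix $l$, $\bar x$ and $t$. The set $A=\{x_1,\dots,x_t\}$ has a generic subset with at least $\kappa t$ elements. Some $\mathcal F^i$ shatters this subset, so $|\mathcal M(A;T)|\ge2^{\kappa t}$. Put $h=h_L(\kappa)$ and $z=2^{-L}h$. Then $(|Y|-1)z\le h$ and $\log(1+h)\le2h$. Equation (4.1) and Lemma 2 give, respectively, the equality and the inequality in
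$$h\log\frac1z+2h\;=\;\kappa\;\le\;r_t\log\frac1z+2h.$$
Hence $r_t\ge h$. This is the stated bound, and it shows that $T$ is not sufficient for deduction. □

The finite theory $T(S,\hat\tau)$ supplied by the theorem implies itself, so it too is sufficient for deduction. Thus every informative theory implies one that is both informative and brief.

The statements differ from the printed originals in two respects. First, the original bounds have an additional $1/t$ on the right. Second, the word "generic" is missing from the printed Theorem 2. It appears in the proof and in the introduction of that paper, and Lemma 5 there shows that it is needed.

The same argument bounds the size of the support, as in Pęski's Corollary 1.

**Corollary 1.** *Let $\kappa>0$. If $r_t<h_L(\kappa)$ for some $l$, $\bar x$ and $t$, then $T$ is sufficient for deduction and implies some $T(S,\hat\tau)$ with $S$ generic and $|S|=\lceil\kappa t\rceil$.*

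*Proof.* Subsets of generic sets are generic, so $\{x_1,\dots,x_t\}$ has a generic subset $S$ of exactly this size. If some $\mathcal F^i$ shattered $S$, the last paragraph of the proof above would give $r_t\ge h_L(\kappa)$. So (4.2) holds with $S$. □

## 5. RELATION TO STATISTICAL LEARNING THEORY

This section is not needed for the theorems. It recovers two refinements that the original proof provides along the way.

Pęski's Proposition 7, his extension of the Sauer-Shelah lemma, asserts the counting bound on all sufficiently large local sets. It follows from Proposition 2 and the next observation.

**Proposition 3.** *If $V$ is an $\varepsilon$-witness for $S$, then so is every local set $W$ that contains a copy of $V$.*

*Proof.* Take $D\subseteq W$ with $|D|\ge\varepsilon|W|$. Apply the averaging identity (A.1) to the copy of $V$ inside $W$. It gives $g\in G$ with $|gV\cap D|\ge\varepsilon|V|$. Then $V\cap g^{-1}D$ contains a copy of $S$, and so does $D$. □

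One also obtains $r_t\to0$ along every process that meets Pęski's *sufficient data condition*. Such a process consists of consecutive blocks $B_k$ ending in periods $t_k$. Each $B_k$ fills at least a fixed fraction $\delta>0$ of a copy of $X_{n(k)}$, where $n(k)\to\infty$, and $t_k/t_{k-1}\to1$. (The last limit is printed as $0$ in the source, which is impossible for an increasing sequence.)

Under (4.2), Proposition 3 and (4.3) give $\mathcal E(X_n;T)\to0$. Therefore
$$\mathcal E(B_k;T)\le\frac1\delta\,\mathcal E(X_{n(k)};T)\to0.$$
The voting rule of Proposition 1 then makes $o(t)$ mistakes in the blocks completed by period $t$, uniformly over models. The current block has length $o(t)$, so $r_t\to0$.

## 6. COMMENTS AND CONCLUSION

For binary outcomes, both directions of the theorem come from the inequality $z^d|\mathcal F|\le(1+z)^n$ for a family of assignments on $n$ instances. In Lemma 3, $d$ bounds the size of shattered sets. In Lemma 2, it bounds the expected number of mistakes.

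Tightness is used once, to find a large generic subset of $\{x_1,\dots,x_t\}$, and it cannot be dropped. Let $X$ be the group of binary sequences with finitely many ones, under addition modulo 2, and let $G$ be its translations. The action is transitive. The subgroups supported on the first $n$ coordinates are local, and they show that it is locally generated.

If two points differ in some coordinate, so do their images under any translation. But every finite set has a subset of at least half its size on which that coordinate is constant. Hence generic sets have at most one point, and $\kappa=0$. The binary theory "$\theta$ is constant" allows prediction with at most one mistake, yet implies no pattern with generic support. This example also answers Pęski's question whether a transitive, locally generated language can fail to be tight. It does so for languages defined as groups; I make no claim about languages given by finitely many relations.

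## REFERENCES

CHERNIKOV, A., D. PALACÍN, AND K. TAKEUCHI (2019): "On $n$-Dependence," *Notre Dame Journal of Formal Logic*, 60, 195–214. Numbering follows arXiv:1411.0120.

HANNEKE, S., S. MORAN, AND J. SHAFER (2023): "A Trichotomy for Transductive Online Learning," *Advances in Neural Information Processing Systems*, 36. arXiv:2311.06428.

KAKADE, S., AND A. T. KALAI (2005): "From Batch to Transductive Online Learning," *Advances in Neural Information Processing Systems*, 18, 611–618.

KALNISHKAN, Y., V. VOVK, AND M. V. VYUGIN (2005): "How Many Strings Are Easy to Predict?," *Information and Computation*, 201(1).

LITTLESTONE, N. (1988): "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, 2, 285–318.

NEUMANN, P. M. (1976): "The Structure of Finitary Permutation Groups," *Archiv der Mathematik*, 27, 3–17.

PĘSKI, M. (n.d.): "Learning through Theories," working paper, Department of Economics, University of Chicago.

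SAUER, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory, Series A*, 13, 145–147.

SHELAH, S. (1972): "A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages," *Pacific Journal of Mathematics*, 41, 247–261.

VAPNIK, V. N., AND A. Y. CHERVONENKIS (1971): "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and Its Applications*, 16, 264–280.

## APPENDIX A. PROOF OF LEMMA 1

Let $W$ be local. The elements $g\in G$ with $gW=W$ induce a finite permutation group on $W$, which is transitive because $G$ is transitive and $W$ is local. A uniformly random element $\pi$ of this group sends each point to a uniformly random point of $W$. Hence, for $A\subseteq W$ and $D\subseteq X$,
$$\mathbb E\,|\pi A\cap D|=\frac{|A|\,|D\cap W|}{|W|}.\tag{A.1}$$
Given finite $A$ and $B$, apply local generation to a finite superset of $A$ with more than $|A||B|$ elements. After replacing $A$ by a copy, we have a local set $W\supseteq A$ with $|W|>|A||B|$. By (A.1), $\mathbb E\,|\pi A\cap B|<1$, so some $\pi A$ misses $B$. □

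## APPENDIX B. PROOF OF LEMMA 2

For $y\in Y^t$, let $p_s(y)$ be the probability that $l$ assigns to $y_s$ at $x_s$ after the history $(x_u,y_u)_{u<s}$, and put $m(y)=\sum_s(1-p_s(y))$. Convexity gives $z^{1-p}\le p+(1-p)z$ for $p\in[0,1]$. So, for any fixed $y_1,\dots,y_{s-1}$,
$$\sum_{y_s\in Y}z^{1-p_s(y)}\le1+(|Y|-1)z.$$
Since $p_s(y)$ depends only on $y_1,\dots,y_s$, summing over $y_t$, then $y_{t-1}$, and so on yields
$$\sum_{y\in Y^t}z^{m(y)}\le\big(1+(|Y|-1)z\big)^t.$$
Each member of $\mathcal M(\{x_1,\dots,x_t\};T)$ gives a different $y$ with $m(y)\le t r_t$, and so contributes at least $z^{tr_t}$ to the sum. □

## APPENDIX C. PROOF OF LEMMA 3

Use induction on $|A|$, for all $d$ at once. If $A=\varnothing$, then either $\mathcal F$ is empty, or $|\mathcal F|=1$ and $d\ge0$ because $\varnothing$ is shattered. The inequality holds in both cases.

Otherwise fix $a\in A$. For $b=0,1$, let $\mathcal H_b$ consist of the restrictions to $A\setminus\{a\}$ of those $f\in\mathcal F$ with $f(a)=b$. Any set shattered by $\mathcal H_0\cup\mathcal H_1$ is shattered by $\mathcal F$. If $\mathcal H_0\cap\mathcal H_1$ shatters $D$, then $\mathcal F$ shatters $D\cup\{a\}$, so $|D|\le d-1$. By induction,
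$$z^d|\mathcal F|=z^d|\mathcal H_0\cup\mathcal H_1|+z\cdot z^{d-1}|\mathcal H_0\cap\mathcal H_1|\le(1+z)^{|A|-1}+z(1+z)^{|A|-1}=(1+z)^{|A|}.\qquad\square$$
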